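# When partitions approximate the average cost of a Euclidean MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partition of the state space of a Euclidean Markov decision process gives a lower and an upper bound on its optimal average cost. Jaeger and Larsen proved that the two bounds meet along every refining sequence of partitions if the transition kernel is continuous in total variation and satisfies a global minorization. We replace minorization by a necessary and sufficient condition, which we call stability, and we assume only the strong Feller property. Stable models can have several recurrent components and an optimal cost that depends on the initial state. We also characterize convergence along any single refining sequence, and determine the limit of its lower bounds whether or not that limit is the optimal cost. Finally, we give a Lipschitz model whose bounds stay far apart on every finite Borel partition. It has the same null sets as a stable model, so no criterion based on null sets alone can be exact.

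## 1 Introduction

Controllers for continuous stochastic systems are often computed or learned on a finite partition of the state space. The position inside a region is then lost. Letting an adversary supply it gives a family of finite MDPs, whose smallest and largest optimal costs serve as bounds for the original system. The method relies on these bounds becoming tight under refinement.

Jaeger and Larsen [9, Theorem 4] prove this for the average cost when the kernel is continuous in total variation and *small*, meaning that all transition laws dominate one nonzero measure. They also show that continuity alone is not enough. Smallness, however, excludes every system with two irreversible outcomes, such as success and breakdown.

This paper makes three contributions:

- we characterize the strong Feller kernels for which the bounds meet for all continuous costs, both along all refining sequences and along a prescribed one (Theorem 3);
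- we identify the limit of the lower bounds through a stopping problem with finitely many states, and give a separate exact criterion for the upper bounds (Theorems 4 and 5);
- we show that failure of the criterion cannot always be repaired by a better choice of partitions (Theorem 7).

### Related Work

The closest work is [9], which builds on [8]. Finite approximations for the average cost are also studied by Saldi, Yüksel and Linder [14] under ergodicity assumptions. Kara and Yüksel [10] treat weakly continuous kernels under minorization, as well as Wasserstein contractions, and obtain rates for Lipschitz data. These are sufficient conditions under which the optimal cost is constant. Our criterion is also necessary and allows nonconstant optimal costs. We do not obtain rates, and we do not cover kernels that are only weakly continuous.

In verification, Gracia and Lahijanian [6] give a sufficient condition for abstractions to become exact over finite horizons. Tkachev and Abate [15] show how absorbing sets affect infinite-horizon computations for uncontrolled processes.

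Several of our tools adapt earlier ideas. Multichain MDPs on compact spaces were studied under Doeblin's hypothesis by Kurano [11]. End components and their quotients come from the theory of finite MDPs [4, 1]. Our chain classes, and the functions that separate them, are modeled on Conley's chain recurrence and complete Lyapunov functions [3]. Describing values by subharmonic functions follows Dubins and Savage [5]. The reduction to finite games in the proof of Theorem 2 is that of Grand-Clément, Petrik and Vieille [7].

## 2 Euclidean MDPs

We use the model of [9] with a weaker continuity assumption, and scale costs to $[0,1]$. Appendix A lists the standard results that we need, and Appendix B contains all proofs.

**Definition 1 (EMDP).** *An EMDP consists of a compact subset $\mathcal S$ of a Euclidean space, a finite action set $Act$, a transition kernel $T(s,a,\cdot)$ on $\mathcal S$, and a cost $\mathcal C:\mathcal S\times Act\to[0,1]$. Throughout, $\mathcal C$ is continuous and $T$ is* strong Feller: *the function $Tf(s,a):=\int f(y)\,T(s,a,dy)$ is continuous in $s$ for every bounded Borel $f$.*

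Continuity in total variation implies the strong Feller property. Unless stated otherwise, strategies may use the history and private randomization. The two average costs of [9] are

$$\mathbb E_{s,\sigma}\Big[\limsup_N\frac1N\sum_{t<N}\mathcal C(s_t,a_t)\Big]\qquad\text{and}\qquad\limsup_N\mathbb E_{s,\sigma}\Big[\frac1N\sum_{t<N}\mathcal C(s_t,a_t)\Big].$$

All our results hold for both.

*Example 1.* Let $\mathcal S=[-1,1]$, with one action. For $\kappa\ge0$, let $b(x)$ be $\kappa x$ clipped to $[-3/4,3/4]$, and let $T(x,\cdot)$ be uniform on $[b(x)-1/4,\,b(x)+1/4]$. This kernel is not small when $\kappa\ge1/4$. For $\kappa=3/2$ it is a translate of the counterexample in [9, Example 5].

Fix a mixture $\mu$, with positive weights, of the laws $T(s,a,\cdot)$, where $a$ ranges over $Act$ and $s$ over a countable dense set. By continuity, $\mu(B)=0$ exactly when $T(s,a,B)=0$ for all $s,a$. "Almost every" refers to $\mu$ unless another measure is named.

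A probability measure $\gamma$ on $\mathcal S\times Act$ is *invariant* if $\int Tf\,d\gamma=\int f\,d\gamma$ for all bounded Borel functions $f$ of the state. Writing $\gamma(dy,a)=\bar\gamma(dy)\sigma(a|y)$, this says that $\bar\gamma$ is stationary under the randomized strategy $\sigma$. We call $\gamma$ *ergodic* if this stationary chain is ergodic.

**Theorem 1.** *There are disjoint Borel sets $E_1,\dots,E_m$, $m\ge1$, and invariant measures $\gamma_1^*,\dots,\gamma_m^*$ such that:*

1. *$\bar\gamma_i^*$ is equivalent to the restriction of $\mu$ to $E_i$;*
2. *every invariant measure is a convex combination of invariant measures $\gamma_i\ll\gamma_i^*$;*
3. *every invariant measure equivalent to $\gamma_i^*$ is ergodic.*

We call the $E_i$ the *components* of $T$. Let $r_i$ be the infimum of $\int\mathcal C\,d\gamma$ over invariant measures carried by $E_i\times Act$, and put $r=(r_1,\dots,r_m)$.

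For $w\in[0,1]^m$, let $\varphi_w$ equal $w_i$ on $E_i$ and $1$ outside the components. Define

$$G_w(s):=\inf_{\sigma,\tau}\mathbb E_{s,\sigma}[\varphi_w(s_\tau)],\tag{1}$$

where $\tau\ge1$ ranges over bounded stopping times.

**Definition 2 (Attainable).** *A vector $p\in[0,1]^m$ is* attainable *from $s$ if for every $\epsilon>0$ there are a strategy $\sigma$ and a bounded stopping time $\tau\ge1$ with $P_{s,\sigma}(s_\tau\in E_i)\ge p_i-\epsilon$ for all $i$.*

## 3 Approximations Induced by Partitions

### 3.1 Lower and Upper Bounds

**Definition 3 (Adversary, Bounds [9]).** *Let $\mathcal A$ be a finite Borel partition of $\mathcal S$, and let $[s]$ be the region containing $s$. An* adversary *$\alpha$ gives a probability measure $\alpha(\nu,a)$ on $\nu$ for each region $\nu$ and action $a$. Averaging $T(\cdot,a,\nu')$ and $\mathcal C(\cdot,a)$ against $\alpha(\nu,a)$ defines a finite MDP $\mathcal M^{\mathcal A}_\alpha$. With $g_\alpha(s)$ its optimal average cost at $[s]$, put*

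$$L_{\mathcal A}(s):=\inf_\alpha g_\alpha(s),\qquad U_{\mathcal A}(s):=\sup_\alpha g_\alpha(s).$$

*A sequence $(\mathcal A_k)$ is* refining *if each partition refines its predecessor and the largest diameter of a region tends to zero. It* approximates *the average cost if $U_{\mathcal A_k}(s)-L_{\mathcal A_k}(s)\to0$ for all $s\in\mathcal S$.*

The bounds are valid without smallness.

**Theorem 2.** *The infimum of the average cost over all strategies is $V:=G_r$. Every partition satisfies $L_{\mathcal A}\le V\le U_{\mathcal A}$. Moreover, some deterministic stationary strategy that is constant on regions has average cost at most $U_{\mathcal A}(s)$ from every $s$.*

### 3.2 Stability

The following definitions refer to a compact metric space $(X,d)$ containing $\mathcal S$. We use two choices.

- The *Euclidean metric*, with $X=\mathcal S$.
- The *metric of a refining sequence*. Here $d(s,s')=2^{-k}$, where $\mathcal A_k$ is the first partition that separates $s$ from $s'$, and $X$ is the completion of $\mathcal S$. The kernel extends to $X$ (Appendix A).

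We write $B(z,\delta)$ for open balls in $X$, and $Y^\delta$ for the open $\delta$-neighborhood of a set $Y$.

Our first notion describes recurrent behavior that a controller can maintain against small displacements of the state.

**Definition 4 (Trap).** *A Borel set $R\subseteq\mathcal S\times Act$ with projection $W\subseteq\mathcal S$ is a* trap *for $E_i$ if:*

1. *for some $\delta>0$, we have $T(x,a,W)=1$ whenever $(y,a)\in R$ and $d(x,y)<\delta$;*
2. *from almost every state of $W$, choosing uniformly among the actions allowed by $R$ leads to a visit to $E_i$ with positive probability.*

The next notions describe what a controller gains by choosing the displacements itself.

**Definition 5 (Chain Class).** *A $\delta$-run from $x$ starts at $x_0=x$. At step $t$ the controller chooses $a_t$, observes $y_{t+1}\sim T(x_t,a_t,\cdot)$, and chooses $x_{t+1}\in B(y_{t+1},\delta)$. Write $x\leadsto z$ if, for every $\delta>0$, $\delta$-runs from $x$ can achieve $y_t\in B(z,\delta)$ for some $t\ge1$ with probability arbitrarily close to one. The* chain classes *are the equivalence classes of $\{z:z\leadsto z\}$ under the relation "$x\leadsto z$ and $z\leadsto x$".*

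Lemma 4 shows that there are finitely many chain classes and that they are compact. Each component lies in one class, up to a null set, and each class contains a component. We write $\Gamma(i)$ for the class of $E_i$.

**Definition 6 (Escape Law).** *Let $\rho>0$ be so small that the neighborhoods $\Gamma^\rho$ of the classes are disjoint. Run the original EMDP from $x\in\Gamma^\rho$ under any strategy, and let $\tau\ge1$ be the first time it is in one of these neighborhoods. If $s_\tau\notin\Gamma^\rho$ has positive probability, the conditional distribution of the class reached, given this event, is a $\rho$-escape law of $\Gamma$. The* escape laws *of $\Gamma$ are the limit points of such distributions as $\rho\to0$. They form a possibly empty set $Q_\Gamma$.*

The time $\tau$ is almost surely finite, again by Lemma 4.

**Definition 7 (Stable Kernel).** *The kernel $T$ is* stable *in the metric $d$ if the following two conditions hold.*

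**S1** *For each $i$, the supremum of $\gamma_i^*(R)$ over the traps $R$ for $E_i$ is $1$.*

**S2** *For each class $\Gamma$, a probability vector on the components is attainable from every $x\in\Gamma$ whenever the distribution it induces on the classes is the point mass at $\Gamma$ or belongs to $Q_\Gamma$.*

S1 asks that almost all recurrent behavior can be protected against displacements. S2 asks that the true system can imitate the passages inside a class and the escapes from its neighborhood. Neither condition involves the cost.

### 3.3 Convergence

**Theorem 3 (Main Theorem).**

1. *If $T$ is stable in the Euclidean metric, every refining sequence approximates the average cost for every continuous $\mathcal C$.*
2. *If $\mathcal S$ has no isolated points, the converse holds.*
3. *For arbitrary compact $\mathcal S$, a given refining sequence approximates the average cost for every continuous $\mathcal C$ if and only if $T$ is stable in the metric of that sequence.*

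*In the stable cases, both bounds converge uniformly to $V$. So do the costs of the strategies supplied by Theorem 2.*

Small kernels are stable (Theorem 6), so this contains the average cost statement of [9, Theorem 4].

Each of S1 and S2 governs one bound. In the next two theorems we fix one of the two metrics. For the Euclidean metric, $(\mathcal A_k)$ is any refining sequence. Otherwise it is the sequence that defines the metric.

Call $(\mathcal A_k)$ *thick* if for each $k$ there is $\delta_k>0$ such that, for almost every $y$, the closure of $[y]_{\mathcal A_k}$ contains $B(y,\delta_k)$. Every refining sequence is thick in its own metric. Thick sequences exist in the Euclidean metric when $\mathcal S$ has no isolated points.

Let $\ell$ be the largest vector with entries in $[0,1]$, indexed by the classes, such that

$$\ell_{\Gamma(i)}\le r_i\ \text{ for all }i,\qquad \ell_\Gamma\le q\cdot\ell\ \text{ for all }\Gamma\text{ and }q\in Q_\Gamma.\tag{2}$$

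It exists because the solutions include $0$ and are closed under suprema. These inequalities describe a stopping problem: in each class one either settles in a component or jumps according to an escape law. For a vector $v$ indexed by the classes, $G_v$ means $G_w$ with $w_i=v_{\Gamma(i)}$.

**Theorem 4.** *We have $\liminf_k\inf_s(L_{\mathcal A_k}(s)-G_\ell(s))\ge0$. If the sequence is thick, $L_{\mathcal A_k}\to G_\ell$ uniformly. Furthermore, $G_\ell=V$ for every continuous cost if and only if S2 holds.*

Applied in the metric of the sequence, this gives the limit of the lower bounds for every refining sequence and every cost.

**Theorem 5.** *If S1 holds, $U_{\mathcal A_k}\to V$ uniformly for every continuous cost. If S1 fails and the sequence is thick, there is a continuous cost for which $\liminf_kU_{\mathcal A_k}>V$ almost everywhere on some component.*

## 4 Stable and Unstable Kernels

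In two cases stability can be checked without finding chain classes or escape laws.

**Theorem 6.**

1. *A kernel with one component is stable. Every small kernel has one component.*
2. *Suppose that $T(y,a,E_i)=1$ for all $i,a$ and almost every $y\in E_i$, as always holds with one action. Then $T$ is stable if and only if for each $i$ there are a Borel set $Y_i$ and $\delta>0$ such that $Y_i$ contains almost all of $E_i$, meets the other components in null sets, and satisfies*
$$T(x,a,Y_i)=1\quad\text{for all }x\in Y_i^\delta,\ a\in Act.$$

*Example 2.* (Example 1 continued.) Let $K$ be the support of a component $E$. For $x\in K$, the law $T(x,\cdot)$ is carried by both $E$ and $K$.

Suppose $\kappa<3/2$. The successor interval of any $x\ne0$ contains a point closer to $0$, so $0\in K$. Every component therefore carries $T(0,\cdot)$, and there is only one.

Suppose $\kappa>3/2$. If $x=\max K\ge0$, then $b(x)+1/4\le x$ forces $x=1$. By symmetry the components are $[1/2,1]$ and $[-1,-1/2]$. They satisfy Theorem 6(2) with $Y_i=E_i$ and $\delta=1/2-3/(4\kappa)$.

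Thus the slope $3/2$ used in [9] is the only one for which some refining sequence fails.

One might hope to repair any failure by aligning the regions with the components. This is impossible in general.

**Theorem 7.** *For every $\eta\in(0,1)$ there are kernels $T_1,T_2$ on a union of four intervals, with three actions, such that:*

1. *both are Lipschitz in total variation, and $T_1(s,a,\cdot)$ is equivalent to $T_2(s,a,\cdot)$ for all $s,a$;*
2. *$T_1$ is stable in the Euclidean metric;*
3. *for $T_2$ there are a continuous cost and a state $s$ with $L_{\mathcal A}(s)=0$ and $U_{\mathcal A}(s)\ge V(s)\ge1-\eta$ for every finite Borel partition $\mathcal A$.*

## 5 Conclusion

For strong Feller EMDPs, stability is the exact condition under which partition bounds converge to the optimal average cost for all continuous costs. The upper bounds depend on whether recurrent behavior can be protected from displacement. The lower bounds also depend on ratios of small escape probabilities. We have not given an algorithm for deciding stability, nor a formula for the limit of the upper bounds when S1 fails.

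## A Mathematical Background

**Compactness.** A sequence of probability measures that is uniformly absolutely continuous with respect to a finite measure has a setwise convergent subsequence (Dunford–Pettis). Integrals of bounded Borel functions converge along it.

**Ergodicity [2].** Let $\lambda$ be stationary for a kernel $P$. The sets $B$ with $P(y,B)=1$ for $\lambda$-almost every $y\in B$ form a $\sigma$-algebra. Ergodicity means that it is trivial. In that case bounded solutions of $Pf=f$ are $\lambda$-almost everywhere constant, $\lambda$ is the only stationary probability absolutely continuous with respect to $\lambda$, and time averages converge to their stationary mean from $\lambda$-almost every state.

**Finite MDPs [13, 4].** A finite MDP has a deterministic stationary strategy that is average optimal from every state. Its optimal average cost $g$ is the limit of the normalized finite-horizon optimal costs. The expectation of $g$ does not decrease under any action.

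An *end component* is a nonempty set of state-action pairs whose successors all occur as states in the set and whose transition graph is strongly connected. The union of two end components with a common state is an end component. A recurrent class of a deterministic stationary strategy gives an end component.

**Finite games [12].** In a finite zero-sum stochastic game with perfect information and average payoff, both players have deterministic stationary strategies that are optimal from every state.

**The metric of a sequence.** This metric is totally bounded, so $X$ is compact. The ball $B(s,2^{-k})$ is the closure of $[s]_{\mathcal A_k}$. The identity of $\mathcal S$ extends to a continuous map $\mathrm{pr}$ from $X$ to Euclidean $\mathcal S$. The inclusion $\iota:\mathcal S\to X$ is Borel, and its image is the Borel set of fixed points of $\iota\circ\mathrm{pr}$. Setting $T(x,a,\cdot):=T(\mathrm{pr}(x),a,\cdot)$ gives a strong Feller kernel on $X$, for which $X\setminus\mathcal S$ is null. Functions given only on $\mathcal S$ are extended by zero.

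## B Proofs

We work on $X$, with either metric. All test functions are bounded and Borel. Put $\Psi f(x):=\min_aTf(x,a)$, which is continuous. Call $f$ *subharmonic* if $f\le\Psi f$. Then $f(s_t)$ is a submartingale under every strategy.

An adversary defines a *lifted model* on $\mathcal S$ by

$$T_\alpha(y,a,\cdot):=\int T(x,a,\cdot)\,\alpha([y],a)(dx),$$

with $\mathcal C_\alpha$ defined in the same way. By backward induction, its finite-horizon optimal costs are those of $\mathcal M_\alpha^{\mathcal A}$. For any adversaries $\alpha_k$ on $\mathcal A_k$, we have $\mathcal C_{\alpha_k}\to\mathcal C$ uniformly, and $T_{\alpha_k}f\to Tf$ uniformly for each fixed $f$.

Let $\mathcal U$ be the set of probability measures on $\mathcal S\times Act$ whose state marginal is a mixture of transition laws. It contains all invariant measures.

**Lemma 1.**

(a) *The measures in $\mathcal U$ are uniformly absolutely continuous with respect to $\mu$ times counting measure.*

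(b) *For each $k$, run $T$ or $T_{\alpha_k}$ from any state under any strategy. Let $\gamma_k$ be the average of the laws of $(s_t,a_t)$ over $1\le t\le N_k$, where $N_k\to\infty$. Then a subsequence converges setwise to an invariant measure.*

*Proof.* If (a) fails, there are $\epsilon>0$ and sets $B_n$ with $\mu(B_n)\le2^{-n}$ and $\max_{x,a}T(x,a,B_n)\ge\epsilon$. The sets $B_n'=\bigcup_{j\ge n}B_j$ decrease to a null set. By Dini's theorem $T(\cdot,a,B_n')\to0$ uniformly, a contradiction.

In (b), each $\gamma_k$ belongs to $\mathcal U$, so a setwise limit point exists. Telescoping gives $|\int(T_{\alpha_k}f-f)\,d\gamma_k|\le2\|f\|_\infty/N_k$, and likewise for $T$. Hence the limit is invariant. □

By (a), a uniformly bounded sequence of functions that tends to zero in measure has integrals tending to zero uniformly on $\mathcal U$.

**Proof of Theorem 1:** Invariant measures exist by Lemma 1 and are closed under countable mixtures. Hence there is one, $\gamma^*$, that maximizes the measure of the set where its density is positive. It dominates every invariant measure. Let $E$ be the set where $d\bar\gamma^*/d\mu>0$.

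Call $B\subseteq E$ invariant if $T(y,a,B)=1$ for $\gamma^*$-almost all $(y,a)$ with $y\in B$. A non-null invariant set carries a transition law, so its $\mu$-measure is bounded below by Lemma 1(a). Modulo null sets, the invariant sets therefore form a finite algebra. Let $E_1,\dots,E_m$ be its atoms.

For any invariant $\gamma$, we have $T(1_{E_i}f)=1_{E_i}Tf$ almost everywhere for $\gamma$. Thus the restriction of $\gamma$ to $E_i\times Act$ is invariant. Taking $\gamma_i^*$ to be the normalized restriction of $\gamma^*$ proves 1 and 2. Invariance of a set depends only on the null sets of the measure, which proves 3. □

Let $K_i$ be the support of $\bar\gamma_i^*$ in $X$. If $f$ is subharmonic, integrating $f\le\Psi f\le Tf$ against $\gamma_i^*$ gives equality almost everywhere. By ergodicity there is a constant $f[i]$ such that

$$f=f[i]\ \text{ a.e. on }E_i,\qquad \Psi f=f[i]\ \text{ on }K_i.\tag{3}$$

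For $w\in[0,1]^m$, define $u_0=\varphi_w$ and $u_{n+1}=\min(\varphi_w,\Psi u_n)$.

**Lemma 2.**

(a) *$\Psi u_n$ decreases uniformly to $G_w$. Also $G_w=\Psi G_w$ and $G_w[i]\le w_i$.*

(b) *If $f\le1$ is subharmonic and $f[i]\le w_i$ for all $i$, then $f\le G_w$.*

(c) *A probability vector $p$ is attainable from $x$ if and only if $G_w(x)\le p\cdot w$ for all $w\in[0,1]^m$.*

*Proof.* By backward induction, $\Psi u_n$ is the value of (1) with $\tau\le n+1$. Let $u=\lim u_n$. Then $G_w=\Psi u$ is continuous, and Dini's theorem gives uniform convergence. The function $u=\min(\varphi_w,G_w)$ is subharmonic. It equals $G_w$ outside the components, and almost everywhere on them by (3). This proves (a).

In (b), induction gives $f\le u_n$ almost everywhere. Hence $f\le\Psi f\le\Psi u_n$ everywhere.

For (c), the set $D$ of vectors attainable from $x$ is compact, convex and downward closed in $\mathbb R_+^m$. Moreover,

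$$1-G_w(x)=\max_{p'\in D}\sum_ip_i'(1-w_i).$$

A nonnegative vector outside such a set is separated from it by a nonnegative linear functional. After scaling, its coefficients have the form $1-w_i$. □

**Lemma 3.** *Let $R$ be a Borel set of pairs and $c$ a bounded Borel cost. Suppose that $f(y)\le Tf(y,a)$ on $R$, and that $\int(c-f)\,d\gamma\ge0$ for every invariant $\gamma$ carried by $R$. Then every strategy confined to $R$ satisfies*

$$\mathbb E_{s,\sigma}\Big[\liminf_N\frac1N\sum_{t<N}c(s_t,a_t)\Big]\ge f(s).$$

*Proof.* Fix $\epsilon>0$. By Lemma 1(b), there is $N$ such that the expected average of $c-f$ over times $1,\dots,N$ is at least $-\epsilon$, for all initial states and all strategies confined to $R$. Apply this conditionally to successive blocks of length $N$. The strong law for bounded martingale differences shows that the lower limit of the averages of $c-f$ is almost surely at least $-\epsilon$. Finally, the bounded submartingale $f(s_t)$ converges, and its limit has expectation at least $f(s)$. □

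**Proof of Theorem 2:** Lemma 3 with $f=G_r$, together with Fatou's lemma, shows that both average costs are at least $G_r$.

For the converse, mix a nearly optimal invariant measure on $E_i$ with a small multiple of $\gamma_i^*$. The result is equivalent to $\gamma_i^*$, hence ergodic, and has cost at most $r_i+\epsilon$. Its strategy achieves this cost from almost every state of $E_i$. Follow a nearly optimal strategy for (1), and switch to this one on stopping in $E_i$. This shows that $G_r$ is the infimum.

Next, permit a nonempty set of actions in each region, and let $c$ be $\mathcal C$ or $1-\mathcal C$. Let $\Lambda$ be the infimum of the average $c$-cost in $\mathcal M_\alpha^{\mathcal A}$ over all adversaries and permitted stationary strategies. We claim that

$$\Lambda(y)\le T\Lambda(x,a)\quad\text{for }x\in[y]\text{ and permitted }a,\tag{4}$$

$$\int\Lambda\,d\gamma\le\int c\,d\gamma\quad\text{for invariant }\gamma\text{ carried by permitted pairs}.\tag{5}$$

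For a finite set $P\subseteq\mathcal S$ meeting every region, consider the finite MDP whose actions at $\nu$ are the permitted pairs $(x,a)$ with $x\in P\cap\nu$. Let $g_P$ be its optimal average cost. A deterministic stationary strategy of this MDP specifies a strategy and an adversary, so $\Lambda\le g_P$. Conversely, the mean of a bounded random vector lies in the convex hull of its range. Every adversary therefore induces the same finite MDP as a finitely supported one, and $\Lambda=\inf_Pg_P$. The functions $g_P$ decrease as $P$ grows and satisfy (4) once $x\in P$. This proves (4).

For (5), let $\alpha(\nu,a)$ be the conditional law of the state under $\gamma$, given $\nu\times\{a\}$, wherever this is defined. The image of $\gamma$ is invariant in $\mathcal M_\alpha^{\mathcal A}$ and has cost $\int c\,d\gamma$. Its stationary strategy gives (5).

Permitting all actions gives $\Lambda=L_{\mathcal A}$ for $c=\mathcal C$. Thus $L_{\mathcal A}$ is subharmonic with $L_{\mathcal A}[i]\le r_i$, and Lemma 2(b) yields $L_{\mathcal A}\le V$.

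Now let $\sigma$ be deterministic and constant on regions. Write $J(\sigma,\alpha)$ for its average cost in $\mathcal M_\alpha^{\mathcal A}$. Permit only its actions and take $c=1-\mathcal C$. By (4), (5) and Lemma 3, its true average cost is at most $\sup_\alpha J(\sigma,\alpha)$. As shown above, point-mass adversaries suffice in this supremum.

For each $P$, consider the game in which the controller chooses $a$ and the adversary then chooses $x\in P\cap\nu$. Let $\sigma_P,\alpha_P$ be optimal deterministic stationary strategies. For every point-mass adversary $\alpha$ supported in $P$,

$$J(\sigma_P,\alpha)\le g_{\alpha_P}\le U_{\mathcal A}.$$

There are finitely many possible $\sigma_P$, so one strategy $\sigma$ occurs for a cofinal family of sets $P$. It satisfies $\sup_\alpha J(\sigma,\alpha)\le U_{\mathcal A}$. □

We now describe chain classes through functions. Call $f$ *$\delta$-subharmonic* if $f(y)\le\Psi f(x)$ whenever $d(x,y)<\delta$, and *robust* if this holds for some $\delta>0$. Robust functions are subharmonic and form a convex cone containing the constants. Put $f^*(z):=\inf_{\delta>0}\sup_{B(z,\delta)}f$. For $\delta$-subharmonic $f$,

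$$f^*(z)\le\Psi f(x)\quad\text{whenever }d(x,z)<\delta.\tag{6}$$

**Lemma 4.**

(a) *$x\leadsto z$ if and only if $\Psi f(x)\le f^*(z)$ for every robust $f$.*

(b) *The classes are compact. Each $K_i$ lies in a class, and each class contains some $K_i$. On a class $\Gamma$, every subharmonic $f$ is at most $\max\{f[i]:\Gamma(i)=\Gamma\}$.*

(c) *If $f$ is $\delta$-subharmonic, the constants $f[i]$ with $\Gamma(i)=\Gamma$ have a common value $f[\Gamma]$, and $f\le f[\Gamma]\le\Psi f$ on $\Gamma^\delta$.*

(d) *Some robust $h$ has pairwise distinct values $h[\Gamma]$.*

(e) *For every open set $O$ containing all classes, there are $\delta>0$ and a $\delta$-subharmonic $H\le0$ such that $H(y)+1\le\Psi H(x)$ whenever $y\notin O$ and $d(x,y)<\delta$. In particular, every strategy spends finite expected time outside $O$.*

*Proof.* (a) Let $F^0$ be the indicator of $X\setminus B(z,\delta)$, and put

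$$F^{n+1}(y)=\min\Big(F^0(y),\inf_{x\in B(y,\delta)}\Psi F^n(x)\Big).$$

These functions are Borel, and by continuity the infimum can be taken over a countable dense set. They decrease to a fixed point $F_{z,\delta}$ of the recursion, which is the largest $\delta$-subharmonic function below $F^0$. By backward induction, $\Psi F_{z,\delta}(x)$ is the infimum of the probability that a $\delta$-run from $x$ never lands in $B(z,\delta)$. Hence $x\leadsto z$ exactly when $\Psi F_{z,\delta}(x)=0$ for all $\delta$. Taking $f=F_{z,\delta}$ proves the "if" direction.

Conversely, normalize a robust $f$ to take values in $[0,1]$. For small $\delta$, maximality gives $f-\sup_{B(z,\delta)}f\le F_{z,\delta}$. Apply $\Psi$ at $x$ and let $\delta\to0$.

(b), (c) By (a) and (6), the relation $\leadsto$ is transitive. It is closed because $\Psi f$ is continuous and $f^*$ is upper semicontinuous. Thus the classes are compact. On each class, $\Psi f=f^*$ is constant for every robust $f$. By (3), $\Psi f=f[i]\le f^*$ on $K_i$, so $K_i$ lies in a class and the constant there is $f[i]$. The inequalities in (c) follow from $\delta$-subharmonicity and (6).

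We next show that each $z\in\Gamma$ has an action with $T(z,a,\Gamma)=1$. The functions $F_{z,\delta}$ increase as $\delta$ decreases. Since $z\leadsto z$ and $Act$ is finite, one action $a$ satisfies $TF_{z,\delta}(z,a)=0$ for all $\delta$. So $T(z,a,\cdot)$-almost every $y$ has $F_{z,\delta}(y)=0$ for all $\delta$. If such a $y$ differs from $z$, the fixed point equation gives, for small $\delta'\le\delta$,

$$0=F_{z,\delta'}(y)\ge\inf_{B(y,\delta')}\Psi F_{z,\delta}.$$

Letting $\delta'\to0$ shows that $y\leadsto z$. By closedness, this holds throughout the support of $T(z,a,\cdot)$.

On that support, every robust $f$ satisfies $f\le\Psi f\le\Psi f(z)$. But $Tf(z,a)\ge\Psi f(z)$, so $f=\Psi f(z)$ almost surely under $T(z,a,\cdot)$. Hence $f^*(y)\ge\Psi f(z)$ throughout the support, and $z\leadsto y$. The support therefore lies in $\Gamma$.

The sets $\{z:T(z,a,\Gamma)=1\}$ are closed, so some Borel strategy stays in $\Gamma$. From any $x\in\Gamma$, Lemma 1(b) yields an invariant $\gamma$ carried by $\Gamma$, with $f(x)\le\int f\,d\gamma$ for all subharmonic $f$. By Theorem 1, $\gamma$ is carried by components lying in $\Gamma$. This completes (b), and shows that there are at most $m$ classes.

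(d) By (a), any two classes are separated by a robust function. Take a positive combination of these functions whose coefficients avoid finitely many hyperplanes.

(e) For $z\notin O$, part (a) gives a robust $f_z$ with $\Psi f_z(z)>f_z^*(z)+1$, after scaling. For some $\delta_z>0$ we then have $\Psi f_z(x)\ge f_z(y)+1$ for all $x,y\in B(z,2\delta_z)$. Cover $X\setminus O$ by finitely many balls $B(z,\delta_z)$, add the corresponding functions, and subtract a constant. The required inequality follows from $\Psi(f+f')\ge\Psi f+\Psi f'$. The last assertion holds because $H$ is bounded. □

The next lemma is the main step for the lower bounds. It shows that escape laws are the only constraints on the class values of robust functions, up to approximation.

**Lemma 5.**

(a) *If $f$ is $\delta$-subharmonic, then $f[\Gamma]\le\sum_{\Gamma'}q_{\Gamma'}f[\Gamma']$ for every $\rho$-escape law $q$ of $\Gamma$ with $\rho\le\delta$. Hence this holds for all $q\in Q_\Gamma$.*

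(b) *Let $v$ have entries in $[0,1]$ and satisfy $v_\Gamma\le q\cdot v$ for all $\Gamma$ and $q\in Q_\Gamma$. For every $\epsilon>0$ there is a robust $f\ge G_v-\epsilon$ with $f[\Gamma]\le v_\Gamma$ for all $\Gamma$.*

*Proof.* (a) For $x\in\Gamma^\rho$, Lemma 4(c) and optional stopping give

$$f[\Gamma]\le\Psi f(x)\le\mathbb E f(s_\tau)\le\sum_{\Gamma'}P(s_\tau\in(\Gamma')^\rho)\,f[\Gamma'].$$

Subtract the term for $\Gamma$ and normalize.

(b) Take $h$ from Lemma 4(d), scaled and shifted so that its class values are nonnegative and differ by at least $1$. Put $\psi_\Gamma=h[\Gamma]^2-\max_{\Gamma'}h[\Gamma']^2$. For small $\rho$ and every $\rho$-escape law $q$ of $\Gamma$, part (a) gives

$$q\cdot\psi-\psi_\Gamma=\sum_{\Gamma'}q_{\Gamma'}(h[\Gamma']-h[\Gamma])^2+2h[\Gamma]\sum_{\Gamma'}q_{\Gamma'}(h[\Gamma']-h[\Gamma])\ge1.$$

Let $M=1+\max_\Gamma|\psi_\Gamma|$ and $\eta=\epsilon/(M+1)$. By the definition of $Q_\Gamma$ and compactness of the simplex, we can choose $\rho$ so small that all $\rho$-escape laws of $\Gamma$ also satisfy $q\cdot v\ge v_\Gamma-\eta$. By Lemma 4(b) and continuity, we may further assume $G_v\le v_\Gamma+\eta$ on $\Gamma^\rho$. The vector $w=v+\eta\psi\le v$ then satisfies

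$$q\cdot w\ge w_\Gamma\quad\text{for every }\rho\text{-escape law }q\text{ of }\Gamma.\tag{7}$$

Let $O=\bigcup_\Gamma\Gamma^\rho$. Define $f_0=w_\Gamma$ on $\Gamma^\rho$ and $f_0=1$ outside $O$. Put $f_{n+1}=f_0$ on $O$ and $f_{n+1}=\Psi f_n$ outside $O$. This sequence decreases. Since $G_v=\Psi G_v$, induction gives $f_n\ge G_v-\eta M$. Its limit $\tilde f$ satisfies $\tilde f=\Psi\tilde f$ outside $O$.

For $x\in\Gamma^\rho$, backward induction gives a strategy under which

$$\Psi f_n(x)=\mathbb E f_0(s_{\tau\wedge(n+1)})\ge\mathbb E f_0(s_\tau)\ge w_\Gamma.$$

The last inequality is (7). Thus $\tilde f$ is subharmonic everywhere.

It remains to make $\tilde f$ robust. Take $H$ from Lemma 4(e) for $O'=\bigcup_\Gamma\Gamma^{\rho/2}$, and choose $\theta>0$ with $\theta\|H\|_\infty\le\eta$. Choose $\delta\le\rho/2$ small enough for $H$, and such that $\Psi\tilde f$ varies by at most $\theta$ between points at distance less than $\delta$.

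Let $d(x,y)<\delta$. If $y\in O'$, then $\tilde f(y)=\tilde f(x)\le\Psi\tilde f(x)$. Otherwise $\tilde f(y)\le\Psi\tilde f(x)+\theta$, and the strict inequality for $\theta H$ compensates for this error. Hence $f=\tilde f+\theta H$ is $\delta$-subharmonic and has the required bounds. □

**Proof of Theorem 4:** Take $f$ from Lemma 5(b) with $v=\ell$. By (2), $\int(\mathcal C-f)\,d\gamma\ge0$ for every invariant $\gamma$.

Suppose that $g_{\alpha_k}(y_k)<f(y_k)-\epsilon$ for some adversaries $\alpha_k$, states $y_k$ and infinitely many $k$. Run an optimal strategy in the lifted model from $y_k$. Choose $N_k\ge k$ so that the averages of Lemma 1(b) satisfy $\int\mathcal C_{\alpha_k}d\gamma_k<f(y_k)-\epsilon$. For large $k$, robustness makes $f(s_t)$ a submartingale in this model, so $\int f\,d\gamma_k\ge f(y_k)$. A setwise limit then satisfies $\int(\mathcal C-f)\,d\gamma\le-\epsilon$, a contradiction. Therefore $L_{\mathcal A_k}\ge G_\ell-2\epsilon$ for large $k$.

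Now let the sequence be thick. Inequality (4) extends by continuity to the closure of $[y]$. Setting $L_{\mathcal A_k}$ to zero on a null set therefore makes it $\delta_k$-subharmonic. By (5) and Lemma 5(a), its class values satisfy (2), so they are at most $\ell$. Lemma 2(b) gives $L_{\mathcal A_k}\le G_\ell$.

For the last assertion, note that always $G_\ell\le G_r=V$. Assume S2, and put $w_i=V[i]$. By Lemma 2(b) and (c),

$$V(x)\le G_w(x)\le p\cdot w$$

for $x\in\Gamma$ and every $p$ specified in S2. Take $x\in K_i$, where $V(x)=w_i$. Point masses $p$ show that $w_i$ depends only on $\Gamma(i)$. Escape laws then show that the resulting class vector satisfies (2). Hence $V\le G_w\le G_\ell$.

Conversely, assume $G_\ell=V$ for all continuous costs. Equality on $\mathcal S$ extends to $X$ by continuity. Fix $w\in[0,1]^m$ and $\epsilon>0$. Approximating $\varphi_w$ in $L^1(\mu)$ and using Lemma 1(a), choose a continuous cost with $|r_i-w_i|\le\epsilon$ for all $i$. For $x\in\Gamma$ and $p$ as in S2, Lemma 4(b) and (2) give

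$$G_w(x)-\epsilon\le V(x)=G_\ell(x)\le\ell_\Gamma\le\sum_ip_i\ell_{\Gamma(i)}\le p\cdot r\le p\cdot w+\epsilon.$$

By Lemma 2(c), $p$ is attainable from $x$. □

**Proof of Theorem 5:** A finite union of traps for $E_i$ is again a trap for $E_i$.

*Sufficiency.* Fix $i$ and $\epsilon>0$. As in the proof of Theorem 2, choose an invariant $\gamma$ equivalent to $\gamma_i^*$, with cost at most $r_i+\epsilon$. Let $\sigma$ be its strategy. By S1 there are traps $R_n$, with projections $W_n$, such that $\gamma(R_n)\to1$. In particular, $\mu(E_i\setminus W_n)\to0$.

Define $\sigma_n$ on $W_n$ as follows. With probability $1/n$, choose uniformly among the actions allowed by $R_n$. Otherwise draw an action from $\sigma$, and replace it by the first allowed action if it is forbidden. Outside $W_n$ put $\sigma_n=\sigma$. Then $\sigma_n\to\sigma$ in measure on $E_i$.

Let $\mathcal I_n$ be the set of invariant measures on $W_n\times Act$ with strategy $\sigma_n$. Each of them is carried by $E_i\times Act$. Otherwise its restriction to another component would give a stationary run that never visits $E_i$. This contradicts Definition 4(2), since $\sigma_n$ gives positive probability to every allowed action.

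Take any sequence $\zeta_n\in\mathcal I_n$. By Lemma 1(a), it has setwise limit points, and each is an invariant measure on $E_i$ with strategy $\sigma$. By ergodicity, each equals $\gamma$. Hence, for large $n$, all measures in $\mathcal I_n$ have cost at most $r_i+2\epsilon$.

Fix such an $n$, and let $\alpha_k$ be any adversaries on $\mathcal A_k$. By Definition 4(1), $\sigma_n$ keeps the lifted model in $W_n$ once $k$ is large. We claim that eventually

$$g_{\alpha_k}\le r_i+3\epsilon\quad\text{on }W_n.$$

Otherwise, start $\sigma_n$ at violating states. Its expected average cost exceeds $r_i+3\epsilon$ over all sufficiently long horizons. Lemma 1(b) then gives a measure in $\mathcal I_n$ with cost at least $r_i+3\epsilon$, which is impossible.

Since $i$ and $\epsilon$ were arbitrary and $n$ can be taken arbitrarily large, $(g_{\alpha_k}-\varphi_r)^+\to0$ in measure. Let $u_j$ be the iterates of Lemma 2 for $w=r$. If $(g_{\alpha_k}-u_j)^+\to0$ in measure, Lemma 1(a) gives, uniformly,

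$$g_{\alpha_k}\le\min_aT_{\alpha_k}g_{\alpha_k}(\cdot,a)\le\Psi u_j+o(1).$$

Thus $(g_{\alpha_k}-u_{j+1})^+\to0$ in measure, and the displayed bound holds for every $j$ by induction. Now $\Psi u_j\to V$ uniformly, and the adversaries were arbitrary. With Theorem 2, this proves uniform convergence of $U_{\mathcal A_k}$ to $V$.

*Necessity.* Suppose the supremum in S1 is $1-\beta<1$ for some $i$. Take increasing traps $R_n$ that approach it. Let $B\subseteq E_i\times Act$ be the set where the density of $\gamma_i^*$ is positive, with $\bigcup_nR_n$ removed. Then $\gamma_i^*(B)=\beta$, and every trap for $E_i$ meets $B$ in a null set. By Lemma 1(a), there is a continuous cost with

$$\int|\mathcal C-(1-1_B)|\,d\zeta\le\beta/4\quad\text{for all }\zeta\in\mathcal U.\tag{8}$$

In particular, $V\le r_i\le1-3\beta/4$ almost everywhere on $E_i$.

Fix $k$. Say that a pair $(\nu,a)$ *charges* $E_i$ if its lifted transition law gives $E_i$ positive mass. Let $R(\alpha)$ be the union of the end components of $\mathcal M_\alpha^{\mathcal A_k}$ that contain such a pair. We also view it as a subset of $\mathcal S\times Act$. We construct $\alpha$ so that $R(\alpha)$ is a trap up to a null set. The construction resembles the usual pruning algorithm for almost-sure recurrence objectives.

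Call $\alpha(\nu,a)$ *full* if it gives positive mass to each point of a countable dense subset of $\nu$. Its lifted transition law then dominates $T(x,a,\cdot)$ for all $x$ in the closure of $\nu$. Start with an adversary that is full everywhere. We maintain fullness on $R(\alpha)$.

Let $W$ be the projection of $R(\alpha)$. By fullness, $T(x,a,W)=1$ whenever $(\nu,a)\in R(\alpha)$ and $x$ is in the closure of $\nu$. Let $N\subseteq W$ consist of the states from which the uniform strategy on $R(\alpha)$ almost surely never visits $E_i$, time zero included. Then $N\cap E_i=\emptyset$, and $T(x,a,N)=1$ for $x\in N$ and allowed $a$.

If $N$ is empty, stop. Otherwise, for each $(\nu,a)\in R(\alpha)$ with $\nu\cap N\ne\emptyset$, replace $\alpha(\nu,a)$ by a point mass in $\nu\cap N$. Call the result $\alpha'$. Its lifted transition laws are absolutely continuous with respect to the old ones.

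Let $Z$ be an end component for $\alpha'$ with a pair charging $E_i$. Add to $Z$ the maximal end components for $\alpha$ that contain its modified pairs. The result is an end component for $\alpha$ with a pair charging $E_i$, so $Z\subseteq R(\alpha)$. Modified pairs lead only to regions meeting $N$, where all pairs of $R(\alpha)$ were modified. If $Z$ contained a modified pair, strong connectivity would therefore make all its pairs modified, and none would charge $E_i$.

Thus $R(\alpha')$ is a proper subset of $R(\alpha)$ without modified pairs. Fullness is preserved, and the procedure stops after finitely many steps. At that point Definition 4(2) holds. By thickness, Definition 4(1) holds after removing a null set of states.

For the final $\alpha$, consider any recurrent class of a deterministic stationary strategy. Let $\zeta\in\mathcal U$ be the corresponding stationary state-action law in the lifted model. Either the class lies in $R(\alpha)$, or none of its pairs charges $E_i$. In both cases $\zeta(B)=0$. By (8), its cost is at least $1-\beta/4-\|\mathcal C_\alpha-\mathcal C\|_\infty$. Hence $\liminf_kU_{\mathcal A_k}\ge1-\beta/4$ everywhere. □

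**Proof of Theorem 3:** Under stability, Theorems 2, 4 and 5 give all the asserted convergence. Conversely, if a thick sequence approximates for all costs, both bounds converge to $V$ by Theorem 2. Theorems 4 and 5 then give S2 and S1. This proves parts 1 and 3. For part 2 it remains to construct a thick sequence in the Euclidean metric.

Take any refining sequence $(\mathcal B_k)_{k\ge1}$. As $\mathcal S$ is compact without isolated points, every nonempty relatively open subset is uncountable. We can therefore choose pairwise disjoint countable null sets $N_{k,\nu}\subseteq\nu^{1/k}$, for $k\ge1$ and $\nu\in\mathcal B_k$, with $N_{k,\nu}$ dense in $\nu^{1/k}$. Let $N$ be their union. Define $\mathcal A_j$ by grouping points with the same label:

- a point $y\notin N$ has label $[y]_{\mathcal B_j}$;
- a point $y\in N_{k,\nu}$ with $k\ge j$ has as its label the region of $\mathcal B_j$ containing $\nu$;
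- a point $y\in N_{k,\nu}$ with $k<j$ has label $(k,\nu,[y]_{\mathcal B_j})$.

Each level has finitely many labels, and the label at level $j+1$ determines the one at level $j$. The largest diameter exceeds that of $\mathcal B_j$ by at most $2/j$. Finally, if $y\notin N$ and $\nu=[y]_{\mathcal B_j}$, the region of $y$ contains $N_{j,\nu}$. Its closure therefore contains $B(y,1/j)$. □

**Proof of Theorem 6:** (1) If $m=1$, Lemma 1(b) shows that $\mathcal S\times Act$ is a trap. There is one class, so there are no escape laws. Lemmas 4(b) and 2(c) give S2. If all transition laws dominate $\xi\ne0$, then every component carries $\xi$, because it carries a transition law. Hence $m=1$.

(2) Suppose the sets $Y_i$ exist. A run confined to $Y_i$ has limit measures carried by $E_i$, so $(Y_i\cap\mathcal S)\times Act$ is a trap and S1 holds. The indicator of $Y_i$ is robust. By Lemmas 4(c) and 5(a), the class $\Gamma(i)$ contains no other component and has no escape laws. S2 follows as in (1).

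Conversely, from $K_i$ only the point mass at $E_i$ is an attainable probability vector. Thus S2 implies that each class has one component and no escape laws. Apply Lemma 5(b) to the indicator vector of $\Gamma(i)$, with $\epsilon=1/2$. It gives a $\delta$-subharmonic $f$ with $f[i]\ge1/2$ and $f[j]\le0$ for $j\ne i$.

Let $M=\max\Psi f$ and $Y_i=\{f=M\}$. Since $f\le M$, every $x$ with $\Psi f(x)=M$ satisfies $T(x,a,Y_i)=1$ for all $a$. So $Y_i$ is nonempty, and robustness makes this apply to all $x\in Y_i^\delta$. By Lemma 1(b), $Y_i$ carries an invariant measure, so $f[j]=M$ for some $j$. Since $M\ge f[i]\ge1/2$, only $j=i$ is possible. Now (3) gives the remaining properties of $Y_i$. □

**Proof of Theorem 7:** Take four disjoint closed unit intervals, called *home*, *relay*, *good* and *bad*, each with coordinate $t\in[0,1]$. To "enter" an interval means to draw a uniform point of it. The actions are *wait*, *quit* and *go*. For $e\in\{1,2\}$, define $T_e$ as follows.

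- From good or bad, every action enters the same interval again.
- From relay state $t$, every action enters bad with probability $t$, and otherwise enters home.
- From home, *wait* enters home and *quit* enters bad.
- From home state $t$, *go* puts density $1/2$ on the part $[0,t]$ of relay, enters good with probability $\eta t^e/4$, and enters home with the remaining probability.

Part 1 is immediate. The indicator of good $\cup$ bad is subharmonic. Its expectation increases strictly under *quit* at home, and for $t>0$ under *go* at home and at relay. Hence invariant measures are carried by

$$\text{home}\times\{\textit{wait}\},\qquad \text{good}\times Act,\qquad \text{bad}\times Act.$$

These three sets are traps, and home, good and bad are the components. Thus S1 holds for both kernels.

Good and bad are chain classes without escape laws. The remaining class is contained in the union of home and relay state $0$, since every other relay state enters bad with positive probability in its first step.

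Consider $T_1$. From the remaining class, home and bad are reached surely by waiting and quitting. To reach good, use *go* only when $t<\epsilon$, and wait otherwise. An attempt at $t$ ends in good with probability $\eta t/4$ and in bad with probability $\frac12\int_0^tu\,du=t^2/4$. Good is therefore reached with probability at least $\eta/(\eta+\epsilon)$. By convexity every probability vector is attainable, and S2 holds.

For $T_2$, let the cost be $0$ on good and $1$ elsewhere. Put $\theta=1/(1+\eta)$. Let $f$ equal $\theta$ on home, $\theta+(1-\theta)t$ on relay, $0$ on good and $1$ on bad. Under *go* at home state $t$, its expected change is

$$\frac{(1-\theta)t^2}{4}-\frac{\theta\eta t^2}{4}=0.$$

Under every other transition the expected change is nonnegative. By Lemma 2(b), $V\ge\theta\ge1-\eta$ on home.

Now fix any finite Borel partition and write $L=L_{\mathcal A}$. By (3), (4) and (5), $L$ is subharmonic, vanishes almost everywhere on good, and equals a constant $\lambda\ge0$ almost everywhere on home. At relay state $t$, subharmonicity gives $L\le\lambda+t$. Since $L$ takes finitely many values, there is $t_0>0$ with $L\le\lambda$ on the part $[0,t_0]$ of relay.

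Choose a home state $t\in(0,t_0)$ at which $L=\lambda$. Subharmonicity for *go* gives

$$\lambda\le(1-\eta t^2/4)\lambda,$$

so $\lambda=0$. Subharmonicity for *wait* now gives $L=0$ at every home state. □
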